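# On the Ordering of Cycle Lengths in the Joint Typicality of Permuted Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of two correlated i.i.d. sequences on finite alphabets is rearranged by a permutation whose cycles all have length $\ell$. The probability that the pair remains jointly typical decays with an exponent $E_\ell$. It is shown that $E_\ell$ need not increase with $\ell$, and its possible orderings are characterized. An ordering of the lengths $2,3,\dots,M$ is realized by some source if and only if each length precedes all lengths that are at least twice as large. For all $a<b$, the best lower bound on $E_b/I(X;Y)$ in terms of $E_a/I(X;Y)$ is found. In particular, cycles of length three can be exponentially more likely to preserve typicality than transpositions, and the infimum of $E_3/E_2$ over dependent sources is exactly $5/6$. For $k$ sequences, a bound in terms of the girth of the permutation vector is derived. The best coefficient of the total correlation is $1/k$ for $k$-fold derangements, and no girth condition raises it to $1/(k-1)$.

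## I. Introduction

In graph matching and asynchronous communication, a receiver may check a proposed alignment of two sequences by testing their joint typicality. A wrong alignment is a permutation $\pi$, and it is accepted when $(X^n,\pi(Y^n))$ is typical. Shirani, Garg and Erkip [1] showed that the probability of this event is determined by the cycle lengths of $\pi$. Write $I=I(X;Y)$. For permutations without fixed points, they obtained the exponent $I/4$ in general, $I/2$ for a single cycle, and $I/s$ for cycles shorter than $s$. They later obtained $I/2$ for all such permutations [2, Corollary 1]. These results leave open how the true exponent varies with the cycle length.

For likelihood-based alignment, the shortest cycles are the worst. Cullina and Kiyavash [3, Theorem 4] and Cullina, Mittal and Kiyavash [4, Lemma 3] bound the generating function of every longer cycle by a power of that of a transposition. It is natural to expect that longer cycles also make typicality less likely.

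In this paper, we show that this is false and determine by how much it can fail. Let $E_\ell$ be the exponent when all cycles have length $\ell$. We prove that $E_b\ge E_a$ whenever $b\geq 2a$, and that this doubling law is the only restriction on the order of the exponents. For $a<b<2a$ we prove
$$
\inf_{P_{XY}:\,I>0}\ \frac{E_b}{E_a}=1-\frac{2a-b}{2b(a-1)}.
$$
Thus the worst common cycle length $\ell\geq 2$ can always be taken to be two or three, and both are needed. The main step is the construction of additive noise sources on large alphabets, for which every $E_\ell$ is evaluated asymptotically. We also study the effect of long cycles on the bound of [1] for collections of sequences.

Several of our tools are known. The trace formula for a cycle appears in [4]. Norms of the spectrum are a standard way to compare cycle counts in graphs [5], and sharp inequalities between cycle densities are studied in [6]. Our Cauchy–Schwarz step is of the kind used for graph norms [7], and the bound $E_\ell\le I$ is a form of Sidorenko's inequality for even cycles. The bound for collections rests on Finner's inequality [8], and its girth-four case is of the same type as the read-$k$ tail bound [9].

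Section II defines the exponents. Section III treats pairs of sequences, Section IV treats collections, and Section V concludes. The proofs are in the appendices.

*Notation:* Logarithms have base two, $[n]=\{1,\dots,n\}$, and $x^+=\max(x,0)$. Alphabets are finite, and every symbol has positive marginal probability. A *source* is a joint distribution $P=P_{XY}$, and the pairs $(X_i,Y_i)$ are i.i.d. with law $P$. We write $\pi(y^n)=(y_{\pi(i)})_{i\in[n]}$. The Schatten norm $\|A\|_p$ is the $\ell_p$ norm of the singular values of $A$, so $\|A\|_\infty$ is the operator norm.

## II. Preliminaries

**Definition 1 (Strong Typicality).** The set $\mathcal A_\epsilon^n$ consists of the tuples of $n$-length sequences whose joint type differs from the source distribution by at most $\epsilon$ in every entry.

**Definition 2 (Cycle Exponent).** For $\ell\mid n$, let $\pi_{n,\ell}=(1,\dots,\ell)(\ell+1,\dots,2\ell)\cdots$ be the standard permutation of [1] with $n/\ell$ cycles of length $\ell$. Define
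$$
E_\ell=\lim_{\epsilon\to0}\ \limsup_{n\to\infty,\ \ell\mid n}\ -\frac1n\log \Pr\big((X^n,\pi_{n,\ell}(Y^n))\in\mathcal A^n_\epsilon\big).
$$

For a function $f\ge0$ on $\mathcal X\times\mathcal Y$, put
$$
\Lambda_\ell(f)=\mathbb E\prod_{i=1}^{\ell}f(X_i,Y_{i+1}).
$$
Indices within a cycle are always taken modulo $\ell$. The following facts are standard consequences of large deviation theory.

**Proposition 1.** Replacing $\limsup$ by $\liminf$ does not change $E_\ell$, and
$$
E_\ell=\min_{Q}\frac1\ell D(Q\|P^{\ell})=\sup_{f>0}\Big\{\mathbb E\log f(X,Y)-\frac1\ell\log\Lambda_\ell(f)\Big\}. \tag{1}
$$
The minimum is over the laws $Q$ of $(X^\ell,Y^\ell)$ under which every $(X_i,Y_{i+1})$ has law $P$. Moreover, $E_\ell$ is additive over products of independent sources.

*Proof.* Appendix A.

**Example 1.** Every source has $E_1=0$. If $X=Y$, a feasible $Q$ with finite divergence must make all $2\ell$ variables equal. Hence $E_\ell=(1-1/\ell)I$ for this source.

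## III. Cycle Lengths for Pairs of Sequences

We begin with the inequalities that hold for all sources. For integers $1\le a<b$, define
$$
(\alpha_{a,b},\beta_{a,b})=
\begin{cases}
\left(1-\dfrac ab,\ \dfrac ab\right), & b\ge 2a,\\[3mm]
\left(\dfrac12,\ \dfrac{a(b-2)}{2b(a-1)}\right), & b<2a.
\end{cases}
$$

**Theorem 1.** Fix a source and integers $1\le a<b$. Then $E_a\le I$ and
$$
E_b\ \ge\ \alpha_{a,b}\,I+\beta_{a,b}\,E_a. \tag{2}
$$
More generally, for every $\delta>0$ there is $\epsilon_0>0$ such that
$$
\Pr\big((X^n,\pi(Y^n))\in\mathcal A^n_\epsilon\big)\le 2^{-n(\alpha_{a,b}I+\beta_{a,b}E_a-\delta)} \tag{3}
$$
for all $\epsilon\le\epsilon_0$, all $n$, and all $\pi$ whose cycles all have length at least $b$. Here a fixed point counts as a cycle of length one.

*Proof.* Appendix B.

If $b\ge2a$, the right side of (2) is a convex combination of $I$ and $E_a$. This gives the doubling law $E_b\ge E_a$.

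**Remark 1.** With $a=1$, the exponent in (3) is $(1-1/b)I$. Example 1 shows that this is the best multiple of $I$ in terms of the shortest cycle length.

For a single $n$-cycle, the exponent $I/2$ of [1, Lemma 3] can therefore be replaced by $I$, and no source allows more. Indeed, fix $\ell>2/\epsilon$. The cycle $(1,\dots,n)$ agrees with $\lfloor n/\ell\rfloor$ consecutive $\ell$-cycles outside at most $n/\ell+\ell$ indices. Its probability of $\epsilon$-typicality is thus at least $2^{-n(E_\ell+o(1))}\ge2^{-n(I+o(1))}$.

When $b<2a$, inequality (2) allows $E_b<E_a$. The next theorem provides sources for which this happens.

**Theorem 2.** Fix integers $m\ge2$ and $N\ge4$, and put
$$
c_\ell=2\ell-m\lfloor \ell/m\rfloor,\qquad d_\ell=(N-c_\ell)^+.
$$
There are sources indexed by integers $q\geq 4$ such that, for every fixed $\ell\ge1$, as $q\to\infty$,
$$
I=\frac{N-2+o(1)}{\log q},\qquad I-E_\ell=\frac{d_\ell/\ell+o(1)}{\log q}. \tag{4}
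$$
Each source has the form $Y=X+Z$ over a prime field, where $X$ is uniform and $Z$ is independent of $X$ with full support.

*Proof.* Appendix C.

**Example 2.** For $(m,N)=(3,4)$ we have $d_2=0$ and $d_3=1$. Hence $E_2/I\to1$ and $E_3/I\to5/6$.

This example can be understood as follows. The alphabet has about $q^4$ letters. The noise is nearly uniform, with a small excess on a set $\mathcal S$ of about $q^2$ values and a much smaller excess at zero. Typicality requires the differences $Y_{\pi(i)}-X_i$ to reproduce the excess on $\mathcal S$. Placing one difference in $\mathcal S$ by chance costs about $2\log q$ bits.

The excess at zero contributes almost nothing to $I$, but it makes noiseless cycles cheap. On a noiseless cycle, the differences sum to zero. The set $\mathcal S$ contains on the order of $q^3$ zero-sum triples, out of about $q^8$ in the whole alphabet. A 3-cycle can therefore place three differences in $\mathcal S$ for about $5\log q$ bits instead of $6\log q$. The set is built so that a transposition has no comparable saving.

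These sources show that Theorem 1 is tight throughout its range.

**Theorem 3.** Let $2\le a<b$, and consider sources with $I>0$.

i) For every $x\in[1-1/a,1]$, there is a sequence of sources with $E_a/I\to x$ and $E_b/I\to\alpha_{a,b}+\beta_{a,b}x$.

ii) The infimum of $E_b/E_a$ is $1-\dfrac{(2a-b)^+}{2b(a-1)}$.

iii) The closure of the set of pairs $(E_2/I,E_3/I)$ is
$$
\Big\{(x,y):\ \tfrac12\le x\le1,\quad \tfrac12+\tfrac x3\le y\le1\Big\}.
$$

*Proof.* Appendix D.

Products of the same sources control all cycle lengths up to a given bound at once.

**Theorem 4.** Let $(\ell_1,\dots,\ell_{M-1})$ be an ordering of $\{2,\dots,M\}$. A source with
$$
E_{\ell_1}<E_{\ell_2}<\dots<E_{\ell_{M-1}}
$$
exists if and only if $a$ precedes $b$ whenever $b\ge2a$. When it exists, it can be chosen as an additive noise source over a finite abelian group, with uniform input, full support and arbitrarily small mutual information.

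*Proof.* Appendix E.

**Example 3.** Some source has $E_3<E_2<E_7<E_6<E_5<E_4$. No source has $E_4<E_2$.

**Remark 2.** The likelihood bound in [4] involves powers of a positive semidefinite matrix, which is why transpositions dominate there. The quantity $\Lambda_\ell(f)$ is the trace of a power of a matrix that need not be symmetric. Its eigenvalues can cancel in the second power and add up in the third.

Permutations with a common cycle length arise in synchronization, since a cyclic shift by $t$ has all cycles of length $n/\gcd(n,t)$.

**Corollary 1.** Let $n\to\infty$ through multiples of six, and then let $\epsilon\to0$. The probability that some nonzero cyclic shift of $Y^n$ is jointly typical with $X^n$ has exponent $\min(E_2,E_3)$. This exponent lies in $[\frac56E_2,E_2]$, and neither constant can be improved.

*Proof.* The shifts by $n/2$, $n/3$ and $2n/3$ have exponents $E_2$, $E_3$ and $E_3$. By (3) with $(a,b)=(2,4)$, all other nonzero shifts have exponent at least $E_2$, uniformly. A union bound gives the first claim. The second follows from Theorem 3 and Example 1. ∎

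## IV. Cycle Lengths for Collections of Sequences

Let $(X_{(1),u},\dots,X_{(k),u})$, $u\in[n]$, be i.i.d. with law $P_{X^k}$. Write $C=D(P_{X^k}\|\prod_jP_{X_j})$ for the total correlation.

**Definition 3 (Girth of a Permutation Vector).** Given $(\pi_1,\dots,\pi_k)$, form a bipartite multigraph with $n$ *positions* and $n$ *samples*, joining position $i$ to sample $\pi_j(i)$ for each $j\in[k]$. The girth of the vector is the length of the shortest cycle of this multigraph.

For $k=2$, the girth is twice the shortest cycle length of $\pi_1^{-1}\pi_2$. Once $\pi_1$ is normalized to the identity, the vectors of girth at least four are the $k$-fold derangements of [1]. For these, [1, Theorem 2] gives the exponent $C/(k(k-1)b_k)$, where $b_k$ is the Bell number.

**Theorem 5.** Let $k,\ell\ge2$, and put
$$
s=\sum_{t=0}^{\ell-1}(k-1)^t,\qquad \gamma_{k,\ell}=\frac{1-1/s}{k-1}.
$$

i) For every source and $\delta>0$, there is $\epsilon_0>0$ such that
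$$
\Pr\big((\pi_j(X^n_{(j)}))_{j\in[k]}\in\mathcal A_\epsilon^n\big)\le2^{-n(\gamma_{k,\ell}C-\delta)}
$$
for all $\epsilon\le\epsilon_0$, all $n$, and all permutation vectors of girth at least $2\ell$.

ii) The coefficient $\gamma_{k,\ell}$ cannot be increased if $\ell=2$, if $k=2$, or if $\ell\in\{3,4,6\}$ and $k-1$ is a prime power. For no $k$ and $\ell$ can it be replaced by $1/(k-1)$.

*Proof.* Appendix F.

**Remark 3.** We have $\gamma_{k,2}=1/k$. For three sequences, the coefficient in [1] is $1/30$. The best coefficients at girth $4,6,8,12$ are $1/3,\ 3/7,\ 7/15,\ 31/63$, and their limit for large girth is $1/2$. Thus long cycles guarantee the exponent $C$ of independent sequences in the limit only when $k=2$.

## V. Conclusion

We have characterized the strict orderings of the cycle exponents and found the sharp lower bound on the exponent of a longer cycle in terms of that of a shorter one. For collections, we have found the best coefficient of the total correlation at girth four and in the limit of large girth. The constant $5/6$ is proved for derangements with no transpositions, and holds trivially for those with only transpositions. We have not determined whether it holds when transpositions are mixed with longer cycles. The smallest alphabets on which $E_3<E_2$ also remain to be found.

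## Appendix A: Proof of Proposition 1

The joint type of $(X^n,\pi_{n,\ell}(Y^n))$ is the average of $n/\ell$ independent copies of $T=\frac1\ell\sum_{i=1}^\ell\delta_{(X_i,Y_{i+1})}$. By the theorems of Sanov and Cramér [10, Ch. 2], this average satisfies a large deviation principle with speed $n/\ell$ and lower semicontinuous rate function
$$
J(t)=\min_{Q:\ \mathbb E_QT=t}D(Q\|P^\ell)=\sup_\lambda\big\{\langle\lambda,t\rangle-\log\mathbb E\,2^{\langle\lambda,T\rangle}\big\}.
$$
As $\epsilon\to0$, both the upper and the lower limit in Definition 2 therefore tend to $J(P)/\ell$.

Averaging $Q$ over cyclic rotations does not increase its divergence, and it gives every $(X_i,Y_{i+1})$ the law $\mathbb E_QT$. This proves the first formula in (1). The substitution $\lambda=\ell\log f$ proves the second.

For a product source, products of feasible laws show that $E_\ell$ is at most the sum of the two exponents. Products of functions $f$ show that it is at least this sum. ∎

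## Appendix B: Proof of Theorem 1

For a function $f$ on $\mathcal X\times\mathcal Y$, define the matrix
$$
K_f(x,y)=\sqrt{P_X(x)}\,f(x,y)\sqrt{P_Y(y)}.
$$
Let $L=P_{XY}/(P_XP_Y)$. Then $\|K_{\sqrt L}\|_2=1$, and $\|K_1\|_p=1$ for all $p$. Also $\|K_L\|_\infty\le1$, since by Cauchy–Schwarz
$$
u^{\mathsf T}K_Lv=\mathbb E\bigg[\frac{u(X)}{\sqrt{P_X(X)}}\frac{v(Y)}{\sqrt{P_Y(Y)}}\bigg]\le\|u\|\,\|v\|.
$$
Expanding the trace and applying Hölder's inequality for Schatten norms gives
$$
\Lambda_\ell(f)=\operatorname{tr}\big[(K_fK_L^{\mathsf T})^\ell\big]\le\|K_fK_L^{\mathsf T}\|_\ell^\ell\le\|K_f\|_\ell^\ell. \tag{5}
$$

**Step 1: from cycles of length $a$ to the norm of order $2a$.** Let $g>0$ satisfy $\Lambda_a(g)=1$. By (1) and scaling, $E_a$ is the supremum of $\mathbb E\log g$ over such functions. Put $h=\sqrt{Lg}$.

Let $\tilde{\mathbb E}$ denote expectation when $X_1,Y_1,\dots,X_a,Y_a$ are all independent with marginals $P_X$ and $P_Y$. Define
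$$
U=\prod_{i=1}^aL(X_i,Y_i)\,g(X_i,Y_{i+1}),\qquad V=\prod_{i=1}^ag(X_i,Y_i)\,L(X_i,Y_{i+1}).
$$
We have $\tilde{\mathbb E}U=\operatorname{tr}[(K_gK_L^{\mathsf T})^a]=1$. By transposition, $\tilde{\mathbb E}V=\operatorname{tr}[(K_LK_g^{\mathsf T})^a]=1$. Hence Cauchy–Schwarz gives
$$
\|K_h\|_{2a}^{2a}=\operatorname{tr}\big[(K_hK_h^{\mathsf T})^a\big]=\tilde{\mathbb E}\sqrt{UV}\le1. \tag{6}
$$
Testing $K_h$ on the unit vectors $\sqrt{P_X}$ and $\sqrt{P_Y}$ and using Jensen's inequality, we get
$$
1\ge\|K_h\|_\infty\ge\sum_{x,y}P_X(x)P_Y(y)h(x,y)=\mathbb E\sqrt{g/L}\ge2^{(\mathbb E\log g-I)/2}.
$$
Thus $E_a\le I$.

**Step 2: interpolation.** We use the three lines theorem for Schatten norms [11, Ch. III, §13]. Let $F$ be a matrix function that is bounded and analytic on $0\le\operatorname{Re}z\le1$, with $\|F(z)\|_{p_j}\le1$ on the line $\operatorname{Re}z=j$ for $j=0,1$. The theorem states that
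$$
\|F(\theta)\|_p\le1,\qquad \frac1p=\frac{1-\theta}{p_0}+\frac{\theta}{p_1},\qquad 0\le\theta\le1.
$$

Take $p_1=2a$ and
$$
(h_0,\,p_0,\,\theta)=
\begin{cases}
\left(L,\ \infty,\ \dfrac{2a}b\right),&b\ge2a,\\[3mm]
\left(\sqrt L,\ 2,\ \dfrac{a(b-2)}{b(a-1)}\right),&b<2a.
\end{cases}
$$
In both cases $p=b$ and $\|K_{h_0}\|_{p_0}\le1$. Let $F(z)=K_{h_0^{1-z}h^z}$, with zero entries outside the support of $P$. On the two boundary lines, the entrywise moduli of $F(z)$ are $K_{h_0}$ and $K_h$.

Replacing the entries of a matrix by their moduli cannot decrease its operator norm. The same holds for a Schatten norm of even order $2r$, as one sees by expanding $\operatorname{tr}[(AA^*)^r]$. By (6), the boundary conditions are therefore satisfied. We conclude that
$$
\|K_f\|_b\le1,\qquad\text{where } f=h_0^{1-\theta}h^\theta=L^{\alpha_{a,b}}g^{\beta_{a,b}}.
$$

**Step 3: the probability bound.** For $0<\zeta<1$, let $f_\zeta=(1-\zeta)f+\zeta$. This function is positive, and $\|K_{f_\zeta}\|_b\le1$ by the triangle inequality. Schatten norms are nonincreasing in their order, so (5) gives $\Lambda_\ell(f_\zeta)\le1$ for all $\ell\ge b$. Distinct cycles involve independent samples. Hence
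$$
\mathbb E\prod_{i=1}^nf_\zeta(X_i,Y_{\pi(i)})\le1.
$$
On the typicality event, the logarithm of this product is at least
$$
n\Big(\alpha_{a,b}I+\beta_{a,b}\,\mathbb E\log g+\log(1-\zeta)-\epsilon\sum_{x,y}|\log f_\zeta(x,y)|\Big).
$$
Choose $g$ nearly optimal, then $\zeta$ small, and then $\epsilon_0$ small. Markov's inequality gives (3), and (2) follows. ∎

## Appendix C: Proof of Theorem 2

Implied constants may depend on $m$, $N$ and $\ell$, but not on $q$. Choose a prime $p$ with $m^2q^N\le p\le2m^2q^N$.

**Step 1: a set with prescribed additive relations.** Consider the directed graph on $\mathcal V=\mathbb Z_m\times[q]$ with all $mq^2$ arcs $(t,x)\to(t+1,y)$. For an arc $e:v\to w$, let $\partial e=\mathbf 1_w-\mathbf 1_v\in\mathbb Z^{\mathcal V}$. A vector $u\in\mathbb Z_p^{\mathcal V}$ assigns to $e$ the label $\langle u,\partial e\rangle=u_w-u_v$. The labels along any closed walk sum to zero. Let $\mathcal S$ be the set of labels.

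We claim that $u$ can be chosen so that all labels are distinct and, for each fixed $\ell$ and all $0\le j\le\ell$,
$$
p\cdot\Pr(S_1+\dots+S_\ell=S'_1+\dots+S'_j)=O(q^{d_\ell}), \tag{7}
$$
where the $S_i$ and $S'_i$ are independent and uniform on $\mathcal S$.

Draw independent uniform arcs $e_1,\dots,e_\ell,e'_1,\dots,e'_j$, and put
$$
\Delta_{\ell,j}=\sum_{i=1}^\ell\partial e_i-\sum_{i=1}^j\partial e'_i.
$$

First suppose that $\Delta_{\ell,j}=0$. Let $n_t$ be the number of unprimed arcs leaving the layer $\{t\}\times[q]$, minus the number of primed arcs leaving it. Summing the coordinates of $\Delta_{\ell,j}$ over this layer gives $n_{t-1}=n_t$. So $m$ divides $\ell-j$, and
$$
\ell+j=2\ell-(\ell-j)\ge c_\ell.
$$
Also, no vertex occurs exactly once among the $2(\ell+j)$ endpoints of the arcs. The second coordinates of these endpoints thus take at most $\ell+j$ distinct values. These coordinates are i.i.d. uniform on $[q]$, so this has probability at most $q^{\ell+j}((\ell+j)/q)^{2(\ell+j)}$. It follows that
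$$
\Pr(\Delta_{\ell,j}=0)=O(q^{-c_\ell})\qquad\text{for all }0\le j\le\ell. \tag{8}
$$

For the remaining relations, define
$$
\rho_\ell(u)=\sum_{j=0}^\ell\Pr\big(\Delta_{\ell,j}\ne0,\ \langle u,\Delta_{\ell,j}\rangle=0\big),
$$
and choose $u$ uniformly at random. If $2\ell<p$, a nonzero $\Delta_{\ell,j}$ is also nonzero modulo $p$, so $\mathbb E_u\rho_\ell(u)\le(\ell+1)/p$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$
\rho_\ell(u)\le 2^{\ell+1}(\ell+1)/p\qquad\text{for all }1\le\ell<p/2. \tag{9}
$$
Two distinct arcs receive the same label with probability $1/p$. Since $N\ge4$, some label is repeated with probability at most $\binom{mq^2}{2}/p<1/2$. Fix a vector $u$ that has distinct labels and satisfies (9). Then (8) and (9) give (7), and $|\mathcal S|=mq^2$.

**Step 2: the source.** Put $\eta=1/\log^2q$ and $\tau=\eta\log q=1/\log q$. The quantities $\eta$, $\eta\log(1/\eta)$ and $\eta^2\log q$ are all $o(\tau)$.

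Let $\mu_0$ be uniform on $\mathbb Z_p$, let $\mu_1$ be uniform on $\mathcal S$, and let $\mu_2$ be the point mass at zero. Take $X$ uniform and $Y=X+Z$, where $Z$ is independent of $X$ with law
$$
\nu=(1-\eta-\eta^2)\mu_0+\eta\mu_1+\eta^2\mu_2.
$$
By convexity of divergence,
$$
I=D(\nu\|\mu_0)\le\eta\log\frac p{|\mathcal S|}+\eta^2\log p=(N-2)\tau+o(\tau). \tag{10}
$$

On a cycle of length $\ell$, write $Z_i=Y_i-X_i$ and $W_i=Y_{i+1}-X_i$. The map $(X^\ell,Y^\ell)\mapsto(X_1,Z^\ell,W^\ell)$ is a bijection onto $\mathbb Z_p\times\mathcal H$, where
$$
\mathcal H=\Big\{(z^\ell,w^\ell):\ \sum_iz_i=\sum_iw_i\Big\}.
$$
Under $P^\ell$, the point $(x_1,z^\ell,w^\ell)$ has probability $p^{-\ell}\prod_i\nu(z_i)$. In particular, given $Z^\ell$, the vector $W^\ell$ is uniform among the vectors with the same sum.

**Step 3: the lower bound on $E_\ell$.** Put $\kappa=\eta q^{-d_\ell/\ell}$ and
$$
f(x,y)=1+\kappa\,p\,\mu_1(y-x).
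$$
Since $f\ge1$ and $\nu(\mathcal S)\ge\eta$,
$$
\mathbb E\log f\ge\eta\log\frac{\kappa p}{|\mathcal S|}=\Big(N-2-\frac{d_\ell}\ell\Big)\tau+o(\tau).
$$
Next, expand
$$
\Lambda_\ell(f)=\sum_{\mathcal B\subseteq[\ell]}\kappa^{|\mathcal B|}\,\mathbb E\prod_{i\in\mathcal B}p\,\mu_1(W_i).
$$
Any $\ell-1$ of the $W_i$ are independent and uniform, so the expectation equals one for every proper subset $\mathcal B$. For $\mathcal B=[\ell]$, it equals
$$
p\cdot\Pr(S_1+\dots+S_\ell=Z_1+\dots+Z_\ell).
$$
Condition on which of $\mu_0,\mu_1,\mu_2$ generates each $Z_i$. If $\mu_0$ occurs, the conditional value is one. Otherwise it is $O(q^{d_\ell})$ by (7). Therefore
$$
\Lambda_\ell(f)\le(1+\eta)^\ell+O(\eta^\ell)=1+O(\eta),
$$
and (1) gives
$$
E_\ell\ge\Big(N-2-\frac{d_\ell}\ell\Big)\tau+o(\tau). \tag{11}
$$
Since $c_N\ge N$, we have $d_N=0$. Combining (10), (11) and $E_N\le I$ proves the formula for $I$ in (4).

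**Step 4: the upper bound on $E_\ell$.** A law $R$ on $\mathcal H$, together with an independent uniform $X_1$, defines a law $Q_R$ of $(X^\ell,Y^\ell)$. Under $Q_R$, each $X_i$ is uniform and independent of $W_i$, and
$$
D(Q_R\|P^\ell)=(\ell-1)\log p-H(R)+\sum_{i=1}^\ell\mathbb E_R\log\frac1{\nu(Z_i)}.
$$
For $t=0,1,2$, we construct a law $R_t$ under which every $W_i$ has law $\mu_t$.

Let $R_0$ be uniform on $\mathcal H$. Its entropy is $(2\ell-1)\log p$, so
$$
D(Q_{R_0}\|P^\ell)\le-\ell\log(1-\eta-\eta^2)=O(\eta).
$$

To define $R_1$, write $\ell=hm+r$ with $0\le r<m$. Draw $h$ independent uniform closed directed walks of length $m$ in the graph of Step 1. Let $W_1,\dots,W_{hm}$ be their labels, and set $Z_1=\dots=Z_{hm}=0$. At each remaining index, let $Z_i=W_i$ be an independent uniform element of $\mathcal S$.

This law is supported on $\mathcal H$, and every $W_i$ is uniform on $\mathcal S$. There are $mq^m$ closed walks of length $m$, and a walk is determined by its labels. Hence $H(R_1)\ge(hm+2r)\log q$. Since $\nu(0)\ge\eta^2$ and $\nu\ge\eta/|\mathcal S|$ on $\mathcal S$, we get
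$$
D(Q_{R_1}\|P^\ell)\le\big((\ell-1)N-hm\big)\log q+O(\log(1/\eta)).
$$

Let $R_2$ be the point mass at zero. Then $D(Q_{R_2}\|P^\ell)=O(\log q)$.

Under the mixture $(1-\eta-\eta^2)Q_{R_0}+\eta Q_{R_1}+\eta^2Q_{R_2}$, every $(X_i,Y_{i+1})$ has law $P$. By (1) and convexity,
$$
\ell E_\ell\le\big((\ell-1)N-hm\big)\tau+o(\tau)=\big(\ell(N-2)-(N-c_\ell)\big)\tau+o(\tau).
$$
This matches (11) when $c_\ell\le N$. When $c_\ell>N$, the matching bound follows from $E_\ell\le I$ and (10). ∎

## Appendix D: Proof of Theorem 3

Let $\mathcal R_{a,b}$ be the closure of the set of pairs $(E_a/I,E_b/I)$. Take two sources with mutual informations $I_1$ and $I_2$, and form the product of $n_1$ copies of the first and $n_2$ copies of the second. By additivity, its pair is the convex combination of their pairs with weights proportional to $n_1I_1$ and $n_2I_2$. Such weights are dense, so $\mathcal R_{a,b}$ is convex.

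Example 1 gives the point $(1-1/a,\,1-1/b)$. Theorem 2 with $(m,N)=(b,2a)$ has $c_a=2a$ and $c_b=b$, and so gives the point
$$
\Big(1,\ 1-\frac{(2a-b)^+}{2b(a-1)}\Big).
$$
Both points lie on the line $y=\alpha_{a,b}+\beta_{a,b}x$. Convexity proves i).

By Theorem 1, $E_b\ge(\alpha_{a,b}+\beta_{a,b})E_a$. The second point shows that this ratio is approached, which proves ii).

Theorem 1 also shows that $\mathcal R_{2,3}$ lies in the quadrilateral of iii). Its vertices $(1/2,2/3)$ and $(1,5/6)$ were obtained above. Theorem 2 gives the vertex $(1/2,1)$ with $(m,N)=(2,4)$, and the vertex $(1,1)$ with $(m,N)=(4,4)$. Convexity completes the proof. ∎

## Appendix E: Proof of Theorem 4

The condition is necessary by Theorem 1. For sufficiency, let $P^{(m)}$ be the source of Theorem 2 with $N=2\lfloor m/2\rfloor+2$. Its parameters satisfy the following.

- If $m/2<\ell<m$, then $c_\ell=2\ell\ge N$, so $d_\ell=0$.
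- If $\ell=m$, then $d_\ell=N-m\in\{1,2\}$.
- If $\ell>m$, write $\ell=hm+r$ with $0\le r<m$. Then $c_\ell=hm+2r\ge m+2\ge N$, so $d_\ell=0$.

To leading order, $P^{(m)}$ therefore contributes to $I-E_\ell$ only if $m=\ell$ or $m\ge2\ell$.

For an integer $B$, form the product of $B^{M-i}$ copies of $P^{(\ell_i)}$ over all $i\in[M-1]$, with a common value of $q$. By assumption, $\ell_j\ge2\ell_i$ implies $j>i$. Additivity and (4) give
$$
\lim_{q\to\infty}(I-E_{\ell_i})\log q=B^{M-i}\Big(\frac{\sigma_i}{\ell_i}+O(1/B)\Big),\qquad \sigma_i\in\{1,2\},
$$
where the implied constant depends only on $M$. For large $B$, these limits decrease strictly in $i$. Fix such a $B$. For all large $q$, the exponents are then in the required order, and $I\to0$ as $q\to\infty$. The product is an additive noise source over the product group, with uniform input and full support. ∎

## Appendix F: Proof of Theorem 5

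We use the following case of Finner's inequality [8]. If nonnegative functions $F_1,\dots,F_n$ of independent variables are such that each variable enters at most $s$ of them, then
$$
\mathbb E\prod_vF_v^{1/s}\le\prod_v(\mathbb EF_v)^{1/s}.
$$

For $0<\zeta<1$, put
$$
f=(1-\zeta)\frac{P_{X^k}}{\prod_jP_{X_j}}+\zeta,\qquad V_i=(X_{(j),\pi_j(i)})_{j\in[k]}.
$$
Averaging $f$ over any $k-1$ coordinates, drawn independently from their marginals, gives one.

In the graph of Definition 3, consider the $n$ balls of radius $\ell-1$ centered at the samples if $\ell$ is odd, and at the positions if $\ell$ is even. By the girth assumption, each ball is a tree, and its outermost layer consists of samples. Every vertex of the graph has exactly $k(k-1)^{t-1}$ vertices at distance $t$, for $1\le t\le\ell-1$. Summing alternate layers shows that each ball has $s$ samples and $(s-1)/(k-1)$ positions. The same count shows that each sample lies in $s$ balls and each position lies in $(s-1)/(k-1)$ balls.

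For the ball centered at $v$, let $F_v$ be the product of $f(V_i)$ over its positions. This function depends only on the samples in the ball. A position farthest from $v$ has at least $k-1$ neighbors that enter no other factor, and averaging over these samples removes its factor. Repeating this step gives $\mathbb EF_v=1$. Finner's inequality now yields
$$
\mathbb E\prod_{i=1}^nf(V_i)^{\gamma_{k,\ell}}=\mathbb E\prod_vF_v^{1/s}\le1.
$$
On the typicality event,
$$
\sum_i\log f(V_i)\ge n\Big(C+\log(1-\zeta)-\epsilon\sum_{x^k}|\log f(x^k)|\Big).
$$
Choose $\zeta$ and then $\epsilon_0$ small. Markov's inequality proves i).

For ii), take a connected $k$-regular bipartite graph of girth at least $2\ell$, with $r$ vertices on each side. Splitting its edges into $k$ perfect matchings gives a permutation vector on $[r]$. For $r\mid n$, use $n/r$ disjoint copies of this vector.

Let $X_1=\dots=X_k$ be a uniform bit, so that $C=k-1$. With probability $2^{-n(1-1/r)}$, the samples are constant on every copy. Given this event, the $n/r$ common values are i.i.d. uniform, and the permuted collection is typical with probability tending to one. No valid coefficient can therefore exceed
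$$
\frac{1-1/r}{k-1}<\frac1{k-1}.
$$

Regular graphs of every degree and arbitrarily large girth exist [12]. A component of the bipartite double cover of such a graph supplies the required graph for every $k$ and $\ell$. The value $r=s$ is attained by $K_{k,k}$ when $\ell=2$, and by the $2\ell$-cycle when $k=2$. When $\ell\in\{3,4,6\}$ and $k-1$ is a prime power, it is attained by the incidence graph of a generalized $\ell$-gon of order $k-1$ [12]. ∎
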